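# Minimax Regret of Reinforcement Learning with Multi-Dimensional One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret exponent of online episodic reinforcement learning (RL) with one-sided feedback. States lie in $[0,1]^w$, actions lie in $[0,1]^d$, and rewards and transitions are unknown random Lipschitz maps. Our algorithm, ZOOL, has regret $\tilde O(H^{10}K^{\rho})$ over $K$ episodes of length $H$, for an explicit exponent $\rho=\rho(w,d)$. We prove a lower bound $\Omega(K^\rho)$ for every $w$ and $d$. The exponent is $1/2$ exactly when $w+d\le3$, equals $4/7$ when $w+d=4$, and never exceeds $\max\{2/3,\,1-1/w\}$. In tabular RL with any directed feedback graph, the same method has regret $\tilde O(H^{10}\sqrt{\alpha K})$, where $\alpha$ is the independence number. This replaces the maximum acyclic subgraph number in the earlier bound.

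## 1 Introduction

Under one-sided feedback, one decision reveals what every smaller decision would have achieved. A retailer who records the sales from a given stock, for example, can work out the sales from any lower stock.

Online guarantees for Markov decision processes (MDPs) with this feedback concern a scalar action and rely on inventory-like structure [Gong and Simchi-Levi, 2020]. With several coordinates, many decisions are incomparable and reveal nothing about each other. Cong et al. [2026] formulated a multi-dimensional model and studied private offline learning in it, for rewards that depend only on the norm of the state-action pair. We ask how much regret an online learner must incur in each dimension, with no such symmetry.

We answer this with ZOOL (Zone-wise Online One-sided Learning) and a matching lower bound. Table 1 gives the exponents.

| | $d=1$ | $d=2$ | $d\ge3$ |
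|---|---|---|---|
| $w=1$ | $1/2$ | $1/2$ | $\frac{2d-2}{3d-2}$ |
| $w=2$ | $1/2$ | $4/7$ | $\frac{2d-3}{3d-4}$ |
| $w=3$ | $4/7$ | $2/3$ | $2/3$ |
| $w\ge4$ | $\frac{w-2}{w-1}$ | $\frac{w-1}{w}$ | $\frac{w-1}{w}$ |

*Table 1: The minimax exponent $\rho(w,d)$ for state dimension $w$ and action dimension $d$.*

**Technical Innovations.** Our estimator resembles the partial discretization of Cong et al. [2026]. They divide the observable region into zones, estimate values at a few points in each zone, and freeze the estimate beyond the observable boundary. We do this on nested dyadic zones and estimate only the difference between consecutive levels, whose noise shrinks with the zone. Their zones are norm shells, and norm shells reappear here as the hardest instances.

Online learning adds a difficulty. An optimistic learner may climb a chain of unexplored pairs one at a time, although a visit to the top would reveal them all. To prevent this, we replace the maximum in the exploration recursion by an $\ell_p$ norm and sample actions from its gradient. The remaining uncertainty then contracts geometrically, provided only that each policy's data cover that policy's own trajectories.

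| Literature | Setting | Regret, omitting $H$ and logarithms |
|---|---|---|
| Gong and Simchi-Levi [2020] | One-sided, scalar action, structured | $K^{1/2}$ |
| Song and Sun [2019]; Sinclair et al. [2019] | Lipschitz, no side observations | $K^{(w+d+1)/(w+d+2)}$ |
| **This paper** | Lipschitz, one-sided, all $w,d$ | $K^{\rho(w,d)}$, tight |
| Dann et al. [2020] | Tabular, directed graph | $\sqrt{\mathrm{mas}\cdot K}$ plus lower-order terms |
| **This paper** | Tabular, directed graph | $\sqrt{\alpha K}$ |

*Table 2: Earlier and new bounds. Here $\mathrm{mas}\ge\alpha$ is the size of a largest induced acyclic subgraph.*

**Our Contributions.**

- **Algorithm:** ZOOL competes with the optimal policy when both rewards and transitions are unknown. It runs in polynomial time for fixed $w,d$ (Theorem 2).
- **Optimality:** No algorithm has a smaller exponent, in any dimension (Theorem 3).
- **Feedback Graphs:** With initial states drawn from a fixed distribution, the independence number controls regret for every directed graph (Theorem 4).

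**Related Work.** Gong and Simchi-Levi [2020] introduced Q-learning with one-sided feedback. Qin et al. [2026] and Han et al. [2026] study censored multi-period inventory control, and Wan et al. [2024] study MDPs with finitely supported exogenous noise. These results do not cover general multi-dimensional dynamics.

The closest general theory is that of Dann et al. [2020]. Their upper bound depends on $\mathrm{mas}$ and their lower bound on $\alpha$. A one-sided feedback graph is acyclic apart from self-loops, so its $\mathrm{mas}$ is the total number of state-action pairs. For bandits, $\alpha$ is known to suffice [Alon et al., 2017]. For adversarially ordered contexts, $\mathrm{mas}$ can be necessary [Wen et al., 2024].

Several of our tools have precedents. Multi-scale loss differences appear in Cesa-Bianchi et al. [2017] and Martin et al. [2022]; see Eldowa and Gaillard [2026] for related rates under two-point feedback. We also borrow Lipschitz confidence envelopes [Yang et al., 2019], recursions on uncertainty [Kaufmann et al., 2021], polynomial weights [Cesa-Bianchi and Lugosi, 2003], and inverse-gap sampling [Abe and Long, 1999]. The lower bound uses the change of measure of Auer et al. [2002].

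**Notation.** Vector inequalities and floors act coordinatewise. We write $\|\cdot\|$ for the sup norm, $\mathbf 1$ for the all-one vector, and $[k]=\{1,\dots,k\}$. The symbol $\lesssim$ hides constants depending only on $w,d$. We put $D=w+d-1$ and $q=1/(1-\rho)\ge2$.

## 2 Preliminaries

### 2.1 Multi-dimensional RL with One-Sided Feedback

Let $\mathcal S=[0,1]^w$ and $\mathcal A=[0,1]^d$ with $w,d\ge1$, and write $b=(s,a)$. Each episode starts at an independent draw $s_1$ from a fixed unknown distribution. At step $h\in[H]$, the environment draws an *outcome map*
$$\xi_h=(r_h,f_h):\mathcal S\times\mathcal A\to[0,1]\times\mathcal S.$$
The draws are independent across steps and episodes, with an unknown law that depends only on $h$. The agent chooses $a_h$ without seeing $\xi_h$, earns $r_h(b_h)$, and moves to $s_{h+1}=f_h(b_h)$.

**Value Functions and Bellman Equations.** Put $\bar r_h(b)=\mathbb E\,r_h(b)$ and $P_hV(b)=\mathbb E\,V(f_h(b))$. Then $Q_h^\star=\bar r_h+P_hV^\star_{h+1}$ and $V_h^\star=\max_aQ_h^\star(\cdot,a)$, with $V^\star_{H+1}=0$. Let $v^\pi$ be the expected total reward of a policy $\pi$, and $v^\star$ its maximum.

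**Definition 1 (One-Sided Feedback).** After step $h$, the agent observes $\xi_h(b)$ for all $b\le b_h$.

This is the lower one-sided feedback of Cong et al. [2026], with the visited pair as the observable boundary.

**Objective.** The regret $\mathrm{Reg}(K)$ is $Kv^\star$ minus the agent's expected total reward over $K\ge2$ episodes.

### 2.2 Feedback Graphs

In the tabular variant, $\mathcal S$ and $\mathcal A$ are finite and outcome maps are arbitrary. Each step has a fixed directed graph on $\mathcal S\times\mathcal A$ containing all self-loops. Visiting $b_h$ reveals $\xi_h$ at its out-neighbors. Let $\alpha$ be the largest size of a set of pairwise non-adjacent vertices in any of these graphs.

## 3 Online RL with One-Sided Feedback

### 3.1 Design Overview

ZOOL keeps an optimistic value $\overline V_h$ and a pessimistic action value $\underline Q_h$. They define a *cost*
$$c_h(s,a)=\big(\overline V_h(s)-\underline Q_h(s,a)\big)^+,$$
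which bounds the suboptimality of an action. The *safe policy* is greedy for $\underline Q$. Each epoch has three steps.

- **Step 1: Data Collection.** Run an exploration policy, taking costly actions only in a few episodes.
- **Step 2: Uncertainty Propagation.** Update that policy by an $\ell_p$ recursion. Steps 1 and 2 are repeated $J$ times.
- **Step 3: Evaluation.** Recompute $\overline V$ and $\underline Q$ from held-out data.

### 3.2 Key Ingredients

**Nested Zones.** Let $M=\lceil\log_2K\rceil$, $\delta_m=2^{-m}$ and $\iota=(w+d+4)\log(3KH)$. For $0\le m\le M$, the level-$m$ *anchor* of $b$ is $x_m(b)=\delta_m\lfloor b/\delta_m\rfloor$. Thus $x_0(b)\le\dots\le x_M(b)\le b$. Let $\mathcal S_M$ and $\mathcal A_M$ be the grids of mesh $\delta_M$. The algorithm plays only actions in $\mathcal A_M$.

A *target* is a random function $G=V\circ f_h$ or $G=r_h+V\circ f_h$. It is *$L$-regular* if it takes values in $[0,L]$ and is $L$-Lipschitz for the distance $\|s-s'\|+\|a-a'\|$.

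A step-$h$ *sample* $\mathcal D$ consists of visited pairs $b^i$ and their feedback. Write $G^i$ for the corresponding realizations of $G$, and $N(x)=\#\{i:b^i\ge x\}$. Define
$$\hat g(b)=\sum_{m=0}^M\ \operatorname*{mean}_{i:\,b^i\ge x_m(b)}\big[G^i(x_m(b))-G^i(x_{m-1}(b))\big],\qquad \sigma(b)=4\sum_{m=0}^M\delta_m\sqrt{\frac{\iota}{1+N(x_m(b))}}.$$
The subtracted term is $0$ for $m=0$, and an empty mean is $0$. The estimate therefore stops changing after the last observed anchor.

With $s'$ ranging over $\mathcal S_M$, set
$$\mathrm{Up}_{\mathcal D}[G](s,a)=\min_{s'}\{\hat g(s',a)+L\sigma(s',a)+L\|s-s'\|\},$$
$$\mathrm{Lo}_{\mathcal D}[G](s,a)=\max_{s'}\{\hat g(s',a)-L\sigma(s',a)-L\|s-s'\|\},$$
both clipped to $[0,L]$. They are $L$-Lipschitz in $s$. The *radius*
$$u_{\mathcal D}(s,a)=\min\Big\{1,\ \min_{s'}\{\sigma(s',a)+\|s-s'\|\}\Big\}$$
depends only on the visited pairs. It is $1$-Lipschitz in $s$ and satisfies $u_{\mathcal D}\le\sigma+\delta_M$.

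**Capped Data Collection.** For an accuracy $\varepsilon\le1$, the *caps* are $z=2^i\varepsilon$ with $0\le i\le\lceil\log_2(H/\varepsilon)\rceil$. The largest cap lies in $[H,2H)$. For each cap $z$, the routine $\mathrm{Collect}(\pi,h,\varepsilon,n)$ runs $\lceil n\varepsilon/z\rceil$ episodes of each of two kinds.

- A *plain* episode follows $\pi$ through step $h$.
- A *raised* episode follows $\pi$ before step $h$. At step $h$, it plays an action of largest $\ell_1$ norm among those of cost at most $z$.

An episode switches permanently to the safe policy as soon as $\pi$ proposes an action of cost above $z$, or if no raised action exists. It always uses the safe policy after step $h$. The routine returns only the step-$h$ data.

**Exploration by $\ell_p$ Norms.** The function $X_{j,h}(s,a)$ in Algorithm 1 bounds the uncertainty still reachable from $(s,a)$, net of a small charge for costs. The parameters are
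$$p=2+H\log|\mathcal A_M|,\quad \beta=\frac1{pH},\quad J=\Big\lceil\frac\iota\beta\Big\rceil,\quad \kappa=\frac1{16H^2},\quad \theta=\frac{\beta\kappa}{104H^2}.$$
Let $L_{H+1}=0$ and $L_h=e^{1/H}(2+L_{h+1})$, so that $L_h\le6H$. Let $C_0\ge1$ be a sufficiently large constant depending on $w,d$. All value functions vanish at step $H+1$, and
$$W_{j,h}(s)=\Big(\sum_{a\in\mathcal A_M}X_{j,h}(s,a)^p\Big)^{1/p}.$$

**Algorithm 1 (ZOOL).** Initialize $\underline Q_h\equiv0$, $\underline V_h\equiv 0$ and $\overline V_h\equiv H-h+1$. Run epochs $\ell=0,1,\dots$ until $K$ episodes have been played.

1. Set $\varepsilon=2^{-\ell}$, $\eta=\theta\varepsilon/(8\sqrt\iota)$ and $n=\lceil C_0\iota^5\eta^{-q}\rceil$. Compute the costs $c_h$, and set $X_{0,h}\equiv1+L_{h+1}$.
2. For $j=1,\dots,J$:
   - Let $\pi_{j,h}(a\mid s)\propto X_{j-1,h}(s,a)^{p-1}$, uniform if all weights vanish.
   - For each $h$, call $\mathrm{Collect}(\pi_j,h,\varepsilon,n)$ twice. This gives samples $\mathcal D_{j,h},\mathcal D'_{j,h}$ with radii $u_{j,h},u'_{j,h}$.
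   - For $h=H,\dots,1$, using $L=L_{h+1}$, set
   $$X_{j,h}=\min\Big\{X_{j-1,h},\ \big(u'_{j,h}-\kappa c_h+\mathrm{Up}_{\mathcal D_{j,h}}[W_{j,h+1}\circ f_h]\big)^+\Big\}.$$
3. Pool $\mathcal D'_h=\bigcup_j\mathcal D'_{j,h}$. For $h=H,\dots,1$, using $L=H-h+1$, set
$$\overline Q_h=\mathrm{Up}_{\mathcal D'_h}[r_h+\overline V_{h+1}\circ f_h],\qquad \underline Q_h=\mathrm{Lo}_{\mathcal D'_h}[r_h+\underline V_{h+1}\circ f_h],$$
and let $\overline V_h,\underline V_h$ be their maxima over $\mathcal A_M$.

All these functions can be evaluated from tables on the grids. For fixed $w,d$, the number of real operations is therefore polynomial in $K$ and $H$.

## 4 Theoretical Analysis

The continuous model needs one regularity condition.

**Assumption 1.** Every realization of $\xi_h$ satisfies
$$\max\{|r_h(b)-r_h(b')|,\ \|f_h(b)-f_h(b')\|\}\le\|s-s'\|+\|a-a'\|.$$

We assume no convexity, monotonicity or transition density. Appendix A gives an example. Our first result controls the zone estimator.

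**Theorem 1 (Estimation Error).** Let $G$ be a fixed $L$-regular target with mean $g$. Suppose that, given the visited pairs, the outcome maps of $\mathcal D$ are independent copies of $\xi_h$. With probability at least $1-K^{-3}$, on all of $\mathcal S\times\mathcal A_M$,
$$g-2Lu_{\mathcal D}\le\mathrm{Lo}_{\mathcal D}[G]\le g\le\mathrm{Up}_{\mathcal D}[G]\le g+2Lu_{\mathcal D}.$$

The next two results identify the minimax exponent as the $\rho$ of Table 1.

**Theorem 2 (Regret).** Under Assumption 1, ZOOL satisfies $\mathrm{Reg}(K)\lesssim H^{10}\iota^6K^{\rho}$.

**Theorem 3 (Lower Bound).** For all $w,d,H,K$ and every algorithm, some MDP satisfying Assumption 1 has $\mathrm{Reg}(K)\gtrsim K^\rho$. If $H\ge2$, this holds even when rewards are known.

**Quality of the Bound.** For fixed $H$, the bounds agree up to logarithmic factors. The exponent is strictly smaller than the generic Lipschitz exponent in Table 2 in every dimension. For $w\ge3$, action coordinates beyond the second do not affect it. We have not optimized the power of $H$.

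The exploration scheme does not depend on the geometry of the cube.

**Theorem 4 (Feedback Graphs).** In the model of Section 2.2, the version of ZOOL in Appendix C.6 satisfies
$$\mathrm{Reg}(K)=O\big(H^{10}\sqrt{\alpha K}\,\log^5(3KH|\mathcal S||\mathcal A|)\big).$$
It needs to know $\alpha$, but not the graphs.

**Remark.** The factor $\sqrt{\alpha K}$ is already necessary for bandits [Alon et al., 2017]. Theorem 4 therefore closes the gap between $\mathrm{mas}$ and $\alpha$ for a fixed initial distribution. Its dependence on $H$ is worse than that of Dann et al. [2020].

## 5 Conclusion

Multi-dimensional one-sided feedback permits square-root regret exactly when the state and action have at most three coordinates in total. Beyond that, Table 1 gives the optimal exponent. The optimal dependence on the horizon and the cost of adding differential privacy are left open.

## Appendix A: Example Application: Inventory Control

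Take $w=d$ products with stock $s$ and order $a$, so that $y=\min(s+a,\mathbf 1)$ is available. Demand $\psi\ge0$ is independent across periods and arbitrarily correlated across products. Sales are $\min(y,\psi)$ and the next state is $(y-\psi)^+$. The reward may be any known $[0,1]$-valued function of sales and leftovers that is $1$-Lipschitz in the sup norm.

Assumption 1 holds. For $y'\le y$ we have $\min(y',\psi)=\min(y',\min(y,\psi))$, so sales provide the feedback of Definition 1 and Theorem 2 applies. Theorem 3 concerns the general class, not this subclass.

## Appendix B: Supporting Lemmas for Partial Orders

In both lemmas, $1\le n\le K$ and $\nu$ is a measure of total mass at most $1$.

**Lemma 1.** On a finite chain, $\displaystyle\sum_y\frac{\nu(y)}{1/n+\nu\{y'\ge y\}}\le\iota$.

*Proof.* The sum is at most $\int_0^1(1/n+x)^{-1}dx=\log(1+n)$. ∎

**Lemma 2.** On $\{0,\dots,k-1\}^w$, for an integer $t\ge1$, put
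$$T_t(y)=\sum_{y'\ge y,\ \|y'-y\|\ge t}\frac{\nu(y')}{t\,\|y'-y\|^{w-1}}.$$
Then $\displaystyle\sum_y\frac{\nu(y)}{1/n+\nu(y)+T_t(y)}\lesssim\iota\,t\,k^{w-1}$.

*Proof.* We partition the grid into random chains. Split the integers into blocks of length $t$, and number each block by an independent uniform permutation of $[t]$. The *color* of an integer is its number together with the parity of its block. Draw independent uniform slopes $\vartheta_2,\dots,\vartheta_w\in[0,1]$. Group the points $y$ by the color of $y_1$ and the vector $(y_i-\lfloor\vartheta_iy_1\rfloor)_{i\ge2}$. There are at most $2t(2k)^{w-1}$ groups.

Distinct points $y,y'$ in one group have different first coordinates, say $y'_1-y_1=\lambda>0$. Their colors force $\lambda\ge t$. Moreover,
$$0\le y'_i-y_i\le\lambda\quad\text{and}\quad|y'_i-y_i-\vartheta_i\lambda|<1\qquad(i\ge2).$$
So every group is a chain, and $\lambda=\|y'-y\|$. A given pair at distance $\lambda\ge t$ shares a group with probability at most $t^{-1}(2/\lambda)^{w-1}$.

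Let $S(y)$ be the mass of the points $y'\ge y$ in the group of $y$. Then $\mathbb E\,S(y)\le\nu(y)+2^{w-1}T_t(y)$. By Jensen's inequality, the sum in the lemma is at most $2^{w-1}\mathbb E\sum_y\nu(y)/(1/n+S(y))$. Apply Lemma 1 to each group. ∎

## Appendix C: Proofs of Theoretical Results

### C.1 Proof of Theorem 1

A level-$m$ difference has absolute value at most $2L\delta_m$. By Hoeffding's inequality, its empirical mean at an anchor with $N\ge1$ has error at most $4L\delta_m\sqrt{\iota/(1+N)}$, except with probability $2e^{-\iota}$. The same error bound is trivial for $N=0$.

There are at most $(M+1)(3K)^{w+d}$ anchors over all levels, and the true means telescope. Hence, with probability at least $1-K^{-3}$, we have $|\hat g-g|\le L\sigma$ on $\mathcal S_M\times\mathcal A_M$. On this event,
$$g(s,a)\le\hat g(s',a)+L\sigma(s',a)+L\|s-s'\|\le g(s,a)+2L\big(\sigma(s',a)+\|s-s'\|\big).$$
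Minimize over $s'$ and clip to $[0,L]$. Clipping also covers the case $u_{\mathcal D}=1$. The lower envelope is symmetric. ∎

### C.2 Validity of the Estimates

By backward induction, $Q_h^\star$ is $H$-Lipschitz. Restricting actions to $\mathcal A_M$ thus costs at most $H^2/K$ per episode, or $H^2$ in total. In Sections C.2–C.4, all policies and optimal values refer to these grid actions.

*Regularity.* The functions $\overline V_h,\underline V_h,\underline Q_h$ are bounded by $H-h+1$ and are $(H-h+1)$-Lipschitz in $s$. So $c_h\in[0,H]$ is $2H$-Lipschitz in $s$, and $\kappa c_h$ is $1$-Lipschitz. By induction, $X_{j,h}$ lies in $[0,1+L_{h+1}]$ and is $(2+L_{h+1})$-Lipschitz in $s$. Since $|\mathcal A_M|^{1/p}\le e^{1/H}$, the function $W_{j,h}$ is bounded by $L_h$ and is $L_h$-Lipschitz. Every target in Algorithm 1 is therefore regular with the stated constant.

*Independence.* Different samples use different episodes, and a step-$h$ outcome map is independent of the pair visited at step $h$. The function $W_{j,h+1}$ is computed without $\mathcal D_{j,h}$. Before evaluation, the algorithm uses only the visited pairs of the held-out samples. The functions $\overline V_{h+1},\underline V_{h+1}$ are computed without the outcome maps of $\mathcal D'_h$.

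Theorem 1 thus applies conditionally to each of the at most $K$ estimates. Let $\mathcal E_\ell$ be the event that its conclusion holds for all estimates before epoch $\ell$. Then $\mathbb P(\mathcal E_\ell)\ge1-K^{-2}$. On this event, the functions that define the costs of epoch $\ell$ satisfy
$$\underline Q_h\le\bar r_h+P_h\underline V_{h+1},\qquad \underline V_h\le V_h^{\rm safe}\le V_h^\star\le\overline V_h.\tag{1}$$

### C.3 Coverage of a Policy by Its Own Data

Along a trajectory, write $c_h^*=\max_{i\le h}c_i(b_i)$.

**Lemma 3.** Fix the costs and a Markov policy $\pi$, and suppose $n\le K$. Let $u$ be the radius of $\mathrm{Collect}(\pi,h,\varepsilon,n)$. For an independent trajectory of $\pi$,
$$\mathbb E\big(u(b_h)-\theta c_h^*\big)^+\le4\theta\varepsilon.$$

*Proof.* **Reduction to counts.** Let $Z$ be the smallest cap that is at least $c_h^*$. Then $Z\le\varepsilon+2c_h^*$. Levels with $\delta_m<\eta$ contribute at most $8\eta\sqrt\iota=\theta\varepsilon$ to $\sigma$, and $\delta_M\le1/n\le\theta\varepsilon$. Applying $2\sqrt{xy}\le x+y$ with $x=\theta Z/(2M+2)$ to each remaining level gives
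$$\big(u(b_h)-\theta c_h^*\big)^+\le3\theta\varepsilon+\frac{8(M+1)\iota}{\theta}\sum_{m:\,\delta_m\ge\eta}\frac{\delta_m^2}{Z\,(1+N(x_m(b_h)))}.\tag{2}$$

Fix such a level $m$ and a cap $z$. Put $\delta=\delta_m$ and $k=2^m+1\le2/\eta$. Let $\mu$ be the law of $b_h$ restricted to the event $Z=z$. Index the zone of a state by $y=\lfloor s/\delta\rfloor$, let $\nu$ be the image of $\mu$ on these indices, and put $F(y)=\nu\{y'\ge y\}$.

Consider a pair $b=(s,a)$ in zone $y$ with $c_h(b)\le z$. Write $N=N(x_m(b))$ and $o(b)=z\,\mathbb EN/(n\varepsilon)$. Since $N$ is a sum of independent indicators,
$$\mathbb E\frac1{1+N}=\int_0^1\mathbb E\,x^N\,dx\le\int_0^1e^{-(1-x)\mathbb EN}dx\le\frac2{1+\mathbb EN}.$$
As $z\ge\varepsilon$, it follows that
$$\mathbb E\,\frac{\mathbb I\{Z=z\}}{Z\,(1+N(x_m(b_h)))}\le\frac{2B}{n\varepsilon},\qquad B:=\int\frac{d\mu(b)}{1/n+o(b)}.\tag{3}$$

**Three sources of observations.** Plain episodes with cap $z$ follow $\pi$ through step $h$ whenever $c_h^*\le z$. Hence
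$$o(b)\ge\mu\{b'\ge x_m(b)\}.\tag{4}$$
Raised episodes with the largest cap follow $\pi$ and then play $\mathbf 1$. Hence
$$o(b)\ge\frac{\varepsilon}{2H}F(y)\ge\eta F(y).\tag{5}$$

If $d=1$, intermediate caps also help. Take a state $s'$ in a zone $y'\ge y$. We have $c_h(s',a)\le z+2H\|s-s'\|$. So some cap in $[z,\,2z+4H\|s-s'\|]$ admits $a$ at $s'$, and the raised action for that cap is at least $a$. Now use $z\ge\varepsilon$, $\|s-s'\|\le\delta(1+\|y-y'\|)$ and $\eta\le\min\{\delta,\varepsilon/(4H)\}$. This gives
$$o(b)\ge\int_{y'\ge y}\frac{\varepsilon\,d\mu(b')}{2\varepsilon+4H\|s-s'\|}\ge\frac{\eta}{6\delta}\Big(\nu(y)+\sum_{y'\ge y,\ y'\ne y}\frac{\nu(y')}{\|y'-y\|}\Big).\tag{6}$$

**Four bounds on $B$.**

(a) The anchors over one state zone split into $k^{d-1}$ chains along an action axis. By (4) and Lemma 1, that zone contributes at most $\iota k^{d-1}$. Thus $B\le\iota k^D$.

(b) The state zones split into $k^{w-1}$ chains. By (5) and Lemma 1, $B\le\iota k^{w-1}/\eta$.

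(c) We claim that $B\lesssim\iota^2k^{D(w-1)/w}\eta^{-1/w}$. If $\eta k^{d-1}>1$, this follows from (b). Otherwise put $t=\lceil(\eta k^{d-1})^{-1/w}\rceil$. By (a) and (5), zone $y$ contributes at most
$$\min\Big\{\iota k^{d-1},\ \frac{\nu(y)}{1/n+\eta F(y)}\Big\}\le\frac{2\iota k^{d-1}\,\nu(y)}{1/n+\nu(y)+t^{-w}F(y)}.$$
Since $T_t\le t^{-w}F$, Lemma 2 gives $B\lesssim\iota^2tk^{w+d-2}$, which proves the claim.

(d) If $d=1$ and $w\ge2$, then (6) and Lemma 2 with $t=1$ give $B\lesssim\iota k^{w-2}/\eta$.

**The exponents.** These bounds imply
$$B/k^2\lesssim\iota^2\eta^{2-q}.\tag{7}$$
The following cases cover Table 1.

- If $w+d\le3$, then $q=2$ and (a) suffices.
- If $w=1,d\ge3$, or if $w+d=4$, then $q=3-2/D$ and $D(w-1)/w\le2$. Use (a) for $k\le\eta^{-1/D}$ and (c) otherwise.
- If $w=2,d\ge3$, then $q=3-1/(d-1)$. Use (c) for $k\le\eta^{-1/(d-1)}$ and (b) otherwise.
- If $w\ge3,d\ge2$, then $q=w$. Use (b) and $k\le2/\eta$.
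- If $w\ge4,d=1$, then $q=w-1$. Use (d) and $k\le2/\eta$.

There are $O(\iota)$ levels and $O(\iota)$ caps. By (3) and (7), the last term of (2) has expectation
$$\lesssim\frac{\iota^6\eta^{2-q}}{n\theta\varepsilon}\lesssim\theta\varepsilon\,\frac{\iota^5\eta^{-q}}n.$$
This is at most $\theta\varepsilon$ when $C_0$ is large enough. ∎

### C.4 Regret Bound: Theorem 2

For a Markov policy $\pi$, write $\Delta(\pi)=v^\star-v^\pi$ and $c(\pi)=\mathbb E_\pi\sum_hc_h(b_h)$. In a completed epoch, also write $U(\pi)=\mathbb E_\pi\sum_hu_{\mathcal D'_h}(b_h)$ and $\omega=\mathbb E_{s_1}W_{J,1}(s_1)$.

The next lemma turns coverage of the played policies into coverage of all policies.

**Lemma 4.** Suppose epoch $\ell$ is completed. On $\mathcal E_{\ell+1}$, every $\pi$ satisfies $U(\pi)\le\omega+\kappa c(\pi)$. Moreover,
$$\mathbb E[\omega;\mathcal E_{\ell+1}]\le6He^{-\iota}+4\kappa\varepsilon.$$

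*Proof.* Work on $\mathcal E_{\ell+1}$. Since $W_{j,h}$ is nonincreasing in $j$, induction on $j$ gives
$$X_{j,h}\ge\min\{1,u'_{1,h},\dots,u'_{j,h}\}-\kappa c_h+P_hW_{j,h+1}.\tag{8}$$
For $j=J$, the minimum is at least the pooled radius. Also $W_{J,h}(s)\ge X_{J,h}(s,a)$. Summing (8) along a trajectory of $\pi$ proves the first claim.

For the second claim, fix $j$ and put $\tilde u_h=u'_{j,h}+12Hu_{j,h}$. Define $Y_{H+1}=0$ and
$$R_h=(\tilde u_h-\beta\kappa c_h+P_hY_{h+1})^+,\qquad Y_h(s)=e^{2/H}\,\mathbb E_{a\sim\pi_{j,h}(\cdot\mid s)}R_h(s,a).$$
We show by backward induction that
$$W_{j,h}\le(1-\beta)W_{j-1,h}+Y_h.\tag{9}$$
Assume (9) at step $h+1$. Theorem 1 and (8) for $j-1$ give
$$X_{j,h}\le(\tilde u_h-\kappa c_h+P_hW_{j,h+1})^+\le(1-\beta)X_{j-1,h}+R_h.$$

Fix $s$ and let $X=X_{j-1,h}(s,\cdot)$. If $X=0$, then (9) is immediate. Otherwise,
$$X_{j,h}(s,\cdot)\le X':=(1-\beta)X+\min\{\beta X,R_h(s,\cdot)\},\qquad(1-\beta)X\le X'\le X.$$
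Convexity of the norm, applied at $X'$, yields
$$\|X'\|_p-(1-\beta)\|X\|_p\le\sum_a\Big(\frac{X'_a}{\|X'\|_p}\Big)^{p-1}R_h(s,a)\le(1-\beta)^{1-p}\sum_a\Big(\frac{X_a}{\|X\|_p}\Big)^{p-1}R_h(s,a).$$
The weights in the last sum are proportional to $\pi_{j,h}(a\mid s)$. By Hölder's inequality, they total at most $|\mathcal A_M|^{1/p}\le e^{1/H}$. Also $(1-\beta)^{1-p}\le e^{(p-1)/(pH-1)}\le e^{1/H}$. This proves (9).

Unroll the definition of $Y$ using Jensen's inequality:
$$\mathbb E_{s_1}Y_1(s_1)\le\mathbb E_{\pi_j}\max_{0\le t\le H}\sum_{h\le t}e^{2h/H}(\tilde u_h-\beta\kappa c_h)(b_h).$$
We have $e^2<8$, $\sum_{h\le t}c_h^*\le H\sum_{h\le t}c_h(b_h)$ and $\beta\kappa/H=104H\theta$. So the right side is at most
$$\sum_h\mathbb E_{\pi_j}\Big[8\big(u'_{j,h}(b_h)-\theta c_h^*\big)^++96H\big(u_{j,h}(b_h)-\theta c_h^*\big)^+\Big].$$
By Lemma 3, this nonnegative quantity has expectation at most $104H^2\cdot4\theta\varepsilon=4\beta\kappa\varepsilon$ over the samples. Iterate (9), using $W_{0,1}\le6H$ and $(1-\beta)^J\le e^{-\iota}$. ∎

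We measure the accuracy of the costs in epoch $\ell$ by
$$\zeta_\ell=\sup_\pi\{c(\pi)-2H\Delta(\pi)\}\ \ge\ c(\pi^\star)\ \ge\ 0.$$

**Lemma 5.** Every epoch $\ell$ that is started satisfies $\mathbb E[\zeta_\ell;\mathcal E_\ell]\le8H^22^{-\ell}$.

*Proof.* Initially $\zeta_0\le H^2$. Suppose epoch $\ell$ is completed and $\mathcal E_{\ell+1}$ holds. Put $A=2H(\omega+\kappa\zeta_\ell)$. Lemma 4 gives
$$2H\,U(\pi)\le A+\Delta(\pi)/4\quad\text{for every }\pi.\tag{10}$$
The newly computed $\overline Q_h$ and $\underline Q_h$ have Bellman errors at most $2Hu_{\mathcal D'_h}$. Fix $\pi$ and $h$.

Let $\pi'$ follow $\pi$ before step $h$ and be greedy for $\overline Q$ from then on. Put $\Gamma=\mathbb E_\pi(V_h^\star-V_h^{\pi'})(s_h)\ge0$. Then $\Delta(\pi')\le\Delta(\pi)+\Gamma$. Summing Bellman errors and using (10),
$$\mathbb E_\pi(\overline V_h-V_h^\star)(s_h)\le2H\,U(\pi')-\Gamma\le A+\Delta(\pi)/4.$$
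Let $\pi''$ follow $\pi$ through step $h$ and act optimally afterwards. Then $\Delta(\pi'')\le\Delta(\pi)$, and similarly
$$\mathbb E_\pi(Q_h^\star-\underline Q_h)(b_h)\le2H\,U(\pi'')\le A+\Delta(\pi)/4.$$

Since $\Delta(\pi)=\mathbb E_\pi\sum_h(V_h^\star-Q_h^\star)$, the new costs satisfy $c(\pi)\le2H\Delta(\pi)+2HA$. Thus
$$\zeta_{\ell+1}\le\zeta_\ell/4+4H^2\omega.$$
In a completed epoch, $24H^3e^{-\iota}\le1/K\le2^{-\ell}$. Lemma 4 therefore gives
$$\mathbb E[\zeta_{\ell+1};\mathcal E_{\ell+1}]\le\tfrac14\mathbb E[\zeta_\ell;\mathcal E_\ell]+2\cdot2^{-\ell},$$
which closes the induction. ∎

**Lemma 6.** On $\mathcal E_\ell$, an episode of epoch $\ell$ with cap $z$ has conditional expected regret at most $\zeta_\ell+Hz$.

*Proof.* Let $\tau\le H+1$ be the step at which the safe policy takes over. By (1), the regret is at most
$$\mathbb E\sum_{h<\tau}\big(V_h^\star(s_h)-Q_h^\star(b_h)\big)+\mathbb E\,(V^\star_\tau-\underline V_\tau)(s_\tau).$$
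The event $\tau=1$ contributes at most $c(\pi^\star)\le\zeta_\ell$ to the last term. By (1), the event $\tau=h+1$ contributes at most
$$\mathbb E\big[\mathbb I\{\tau>h\}\,P_h(V^\star_{h+1}-\underline V_{h+1})(b_h)\big]\le\mathbb E\big[\mathbb I\{\tau>h\}\,(Q_h^\star-\underline Q_h)(b_h)\big].$$
The total is at most $\zeta_\ell+\mathbb E\sum_{h<\tau}c_h(b_h)\le\zeta_\ell+Hz$. ∎

*Proof of Theorem 2.* Write $n_\ell,\varepsilon_\ell,\eta_\ell$ for the parameters of epoch $\ell$. Since $n_\ell\varepsilon_\ell\ge2H$, a call to Collect uses at most $4n_\ell\varepsilon_\ell/z$ episodes with cap $z$, and between $2n_\ell$ and $8n_\ell$ episodes in all. An epoch makes $2HJ$ calls, so its length is deterministic.

By Lemmas 5 and 6, epoch $\ell$ contributes $\lesssim H^3J\iota\,n_\ell\varepsilon_\ell$ to the expected regret on $\mathcal E_\ell$, even if it is cut short. The complementary events contribute at most $H$ in total.

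Let $\ell$ be the last epoch started, and suppose $\ell\ge1$. The preceding epoch was completed, so $HJn_\ell\lesssim K$. The bounds for successive epochs grow geometrically, and $\varepsilon_\ell\lesssim\theta^{-1}\sqrt\iota\,(\iota^5/n_\ell)^{1/q}$. Therefore
$$\mathrm{Reg}(K)\lesssim H^2\iota^{3/2}\theta^{-1}(HJ\iota^5)^{1/q}K^{1-1/q}.\tag{11}$$
If $\ell=0$, then $K\le16HJn_0$, and (11) follows from $\mathrm{Reg}(K)\le HK$. Finally, substitute $\theta^{-1}\lesssim H^6\iota$, $J\lesssim H^2\iota^2$ and $q\ge2$. ∎

### C.5 Lower Bound: Theorem 3

It suffices to take $H=1$, since further steps can have zero rewards and constant transitions. For known rewards and $H\ge2$, take the function $r$ constructed below and set $r_1=0$ and $f_1=r\mathbf 1$. Let the reward at step 2 be the first coordinate of the state.

**Two families of centers.** Fix an integer $k\ge1$ and put $\delta=1/(4(D+1)k)$. The *centers* are the points $x=\frac12\mathbf 1+\delta i$, where the integer vector $i$ ranges over one of two families.

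- *Joint shell.* The first $D$ coordinates range over $[k]$, and the last makes the total zero. Put $m=D$.
- *Product of shells.* Within each of the state and action blocks, all coordinates but the last range over $[k]$, and the last makes the block total zero. Put $m=d-1$.

The number $N$ of centers is $k^D$ or $k^{D-1}$, respectively. Assume $N\le K$. All centers lie in $[\frac14,\frac34]^{D+1}$, have $\ell_1$ norm $(D+1)/2$, and are $\delta$-separated. The initial state is uniform over their state parts. Each such state carries $k^{d-1}$ centers.

**Rewards.** Define
$$\varphi_x(b)=\big(\tfrac\delta2-\|b-x\|\big)^+,\qquad \mathrm{pen}(b)=\frac{\big(\|b\|_1-(D+1)/2\big)^+}{2(D+1)},$$
$$r(b)=\tfrac12-\mathrm{pen}(b)+\tfrac12\sum_x\chi_x\varphi_x(b),\qquad\chi_x\in\{-1,1\}.$$
The functions $\varphi_x$ have disjoint open supports, so $r$ satisfies Assumption 1.

Independently for each state $s$, hide a uniform center $x_s$ over $s$ and a uniform $\phi_s\in\{-1,0,1\}$. In every episode, draw the signs $\chi_x$ independently. Their mean is $\gamma\phi_s$ at $x_s$ and zero at all other centers, with $\gamma\le1/2$ chosen below.

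The optimal mean reward at $s$ is $\frac12+\frac{\gamma\delta}4\mathbb I\{\phi_s=1\}$. It is attained at $x_s$ or at the action $0$. All expectations below include the hidden parameters.

**Observations are expensive.** Say that $b$ *exposes* $x$ if $x\le b+\frac\delta2\mathbf 1$. The exposed signs determine the feedback, and we give them to the learner.

For an exposed center, the nonnegative vector $b+\frac\delta2\mathbf 1-x$ has $\ell_1$ norm at most $(D+1)(2\,\mathrm{pen}(b)+\delta/2)$. In the product family, an exposed center must also share the visited state, because distinct states are incomparable lattice points. In either family, the number of exposed centers is therefore $\lesssim(1+k\,\mathrm{pen}(b))^m$. As $\mathrm{pen}\le1$, it is at most
$$C_1\big(1+k^m\,\mathrm{pen}(b)\big)$$
for a constant $C_1\ge1$ depending on $w,d$.

Regret is at least the expected total penalty. So either the regret is at least $K/k^m$, or the expected number of exposures is at most $2C_1K$. Assume the latter.

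**Change of measure.** Fix $s$ and all hidden parameters except $\phi_s$. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the three resulting laws of the history. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)$ is at most $\gamma^2$ times the expected number of exposures of $x_s$ under $\mathbb P_0$.

Given $\phi_s=0$, the center $x_s$ is independent of the history. This event has probability $1/3$. Averaged over $s$ and the other parameters, the divergence is thus at most $6C_1\gamma^2K/N$. Take $\gamma=\sqrt{N/(48C_1K)}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The current state is independent of the past, and $0\le\varphi_{x_s}\le\delta/2$. The learner's mean gain from the bumps in one episode is consequently at most
$$\frac{\gamma\delta}4\cdot\frac13\Big(\frac14+\frac14\Big)=\frac{\gamma\delta}{24}.$$
The optimal policy gains $\gamma\delta/12$. Combining the two alternatives, some choice of hidden parameters has
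$$\mathrm{Reg}(K)\gtrsim\min\{K/k^m,\ \sqrt{KN}/k\}.$$

**Choice of scale.** Each choice below satisfies $N\le K$.

| Case | Family | $k$ | Exponent |
|---|---|---|---|
| $w+d\le3$ | Joint | $1$ | $1/2$ |
| $w=1,d\ge3$, or $w+d=4$ | Joint | $\lfloor K^{1/(3D-2)}\rfloor$ | $\frac{2D-2}{3D-2}$ |
| $w=2,d\ge3$ | Product | $\lfloor K^{1/(3d-4)}\rfloor$ | $\frac{2d-3}{3d-4}$ |
| $w\ge3,d=2$ | Product | $\lfloor K^{1/w}\rfloor$ | $\frac{w-1}w$ |
| $w\ge4,d=1$ | Product | $\lfloor K^{1/(w-1)}\rfloor$ | $\frac{w-2}{w-1}$ |

For $w\ge3$ and $d\ge3$, use the instance for $d=2$ and let the extra action coordinates have no effect. ∎

### C.6 Feedback Graphs: Theorem 4

Use the full action set, and put $\iota=6\log(3KH|\mathcal S||\mathcal A|)$. Let $N(b)$ count the episodes of a sample that reveal $b$, and let $\hat g(b)$ be their empirical mean. Set
$$\sigma=\sqrt{\frac{\iota}{1+N}},\qquad u=\min\{1,\sigma\},\qquad n=\Big\lceil\frac{C_0\alpha\iota^3}{(\theta\varepsilon)^2}\Big\rceil.$$
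Define Up and Lo as $\hat g\pm L\sigma$, clipped to $[0,L]$. Hoeffding's inequality gives Theorem 1 for every $[0,L]$-valued target.

To prove Lemma 3 in this model, we use a counting argument of Alon et al. [2017]. By Turán's theorem, a directed graph on $t$ vertices with independence number at most $\alpha$ has a vertex with $1+\mathrm{indeg}\ge t/(2\alpha)$, where self-loops are not counted. Removing such vertices one at a time gives
$$\sum_i\frac1{1+\mathrm{indeg}(i)}\le2\alpha(1+\log t).$$

Fix a cap $z$. Couple its $\lceil n\varepsilon/z\rceil$ plain episodes with independent trajectories of $\pi$, and add the test trajectory. On those trajectories with $Z=z$, draw an arc whenever one step-$h$ pair reveals another. Equal pairs are adjacent, so this graph has independence number at most $\alpha$. Exchangeability gives
$$\mathbb E\,\frac{\mathbb I\{Z=z\}}{Z(1+N(b_h))}=O\Big(\frac{\alpha\iota}{n\varepsilon}\Big).$$
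Sum over the $O(\iota)$ caps and use
$$\sigma\le\frac{\theta Z}2+\frac{\iota}{2\theta Z(1+N)}.$$
This proves Lemma 3 when $C_0$ is a large absolute constant.

The proofs of Lemmas 4–6 use the model's geometry only through Theorem 1 and Lemma 3, so they are unchanged. Summing over epochs as before gives
$$\mathrm{Reg}(K)=O\big(H^2\iota\,\theta^{-1}\sqrt{HJ\alpha\iota^3K}\big)=O\big(H^{10}\iota^5\sqrt{\alpha K}\big).\qquad∎$$
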